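# Exact Online Learning in Softmax Transformers with LayerNorm, and the Dimension It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that carries a continuous latent token between rounds can use it as the state of an online learner. Anand et al. (2026) showed that two layers of width $6n+16$ suffice to run the weighted majority algorithm on $n$ experts, provided that LayerNorm is removed and attention is taken to its hard limit. We eliminate both assumptions. On the same inputs, a two-layer transformer of width $5n+11$, with ordinary softmax attention and ordinary LayerNorm, reproduces the algorithm without error in every round. This requires a different latent representation: log-weights provably fail under LayerNorm, and we store square roots of probabilities instead. We also determine how small an implementation can be. Without LayerNorm, width $n+9$ and an $(n-1)$-dimensional latent state suffice at finite temperature, with no MLP. No transformer can use a smaller latent state, whatever its depth or numerical precision. Finally, two softmax layers can run tabular $Q$-learning exactly, including its hard maximum.

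## 1 Introduction

Language models are often deployed in long interactions, during which their parameters are frozen and feedback can influence them only through their context. Continuous chain of thought (Hao et al., 2025; Zhu et al., 2025) offers a way to keep that context short: the model passes a vector to its next forward pass, and the vector summarizes the past.

Anand, Ateyeh, Cao and Dabagia (2026) applied this idea to online learning. Their main theorem gives a transformer whose latent token holds the log-weights of the weighted majority algorithm (WMA) of Littlestone and Warmuth (1994). The theorem modifies the architecture in two ways. It deletes LayerNorm, and it sends an inverse temperature $\beta$ to infinity. This leads to our question: *Can an unmodified transformer run an online learning algorithm exactly and indefinitely, and how large must it be?*

Neither modification is harmless when the state is reused. At finite $\beta$, the analysis of Anand et al. shows that their network multiplies the stored log-weights by a constant greater than one in each round. An expert with a long enough initial lead is then never overtaken, so their approximation guarantee needs $\beta$ to depend on the horizon. LayerNorm is a more basic obstacle. Log-weights grow without bound, and normalization suppresses the constant-size differences between them that determine the prediction.

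### 1.1 Contributions

- We implement WMA exactly in two layers with finite-temperature softmax and LayerNorm (Theorem 3.1). We also prove that no such transformer can use the log-weight representation (Proposition 3.3).
- We show that the least possible latent dimension is exactly $n-1$, and that the least possible width lies between $n-1$ and $n+9$ (Theorems 4.1 and 4.2). The lower bound allows infinite precision and subexponential multiplicative error.
- We implement tabular $Q$-learning exactly at finite temperature (Theorem 5.1). The constructions of Anand et al. (2026) and Mo et al. (2026) reach the Bellman maximum only in a zero-temperature limit.

| Exact WMA | Attention | LayerNorm | Layers | Heads | MLP | Width | Latent dimension |
|---|---|---|---|---|---|---|---|
| Anand et al., Theorem 3.1 | $\beta\to\infty$ | no | 2 | 3 | yes | $6n+16$ | $n$ |
| Our Theorem 3.1 | softmax | **yes** | 2 | 9 | yes | $5n+11$ | $n$ |
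| Our Theorem 4.1 | softmax | no | 2 | 4 | no | $\le n+9$ | $n-1$ |
| Our Theorem 4.2 | soft or hard | either | any | any | either | $\ge n-1$ | $\ge n-1$ |

Appendix A discusses earlier work and the origins of the techniques.

## 2 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\mathrm{ReLU}(x)$. The vectors $\mathbf e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. Arithmetic is over the reals.

**Transformer architectures.** We use the model in Algorithm 1 of Anand et al. Each of the $L$ positions in a round holds a token embedding or one of $K$ latent slots. Adding a position embedding gives the residual $\mathbf h_j\in\mathbb R^d$, and we call $d$ the *width*. All embeddings are parameters. A layer performs
$$\mathbf h\gets\mathbf h+\sum_{\text{heads}}\mathsf{Attn}(\mathsf{LN}(\mathbf h)),\qquad \mathbf h\gets\mathbf h+\mathsf{MLP}(\mathsf{LN}(\mathbf h)).$$
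A head is given by a bilinear form $B$ (the query–key product) and a linear map $V$ (the output–value product). On inputs $\mathbf x_1,\dots,\mathbf x_L$, its output at position $i$ is
$$\frac{\sum_{j\le i}e^{B(\mathbf x_i,\mathbf x_j)}\,V\mathbf x_j}{\sum_{j\le i}e^{B(\mathbf x_i,\mathbf x_j)}}.$$
The MLP acts on each position separately and has one hidden ReLU layer. With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$, LayerNorm with constant $\varepsilon\ge0$ is
$$\mathsf{LN}(\mathbf h)=\frac{\Pi\mathbf h}{\sqrt{\|\Pi\mathbf h\|^2/d+\varepsilon}},$$
where $\mathbf 0/0=\mathbf 0$. "Without LayerNorm" means that $\mathsf{LN}$ is the identity. A *softmax transformer* is a network of this form with finite parameters, in which no limit is taken.

**Latent context as online algorithmic state.** The output at position $j$ is $\mathsf{LN}(\mathbf h_j)$ after the last layer. The slots start at $\mathbf 0$ and are the only memory between rounds. When a round ends, the slot it selects receives the write
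$$\mathbf c\gets\mathbf c+\mathbf W_{\rm ctx}\,\mathsf{LN}(\mathbf h_L).$$
The *latent dimension* is $K\cdot\operatorname{rank}\mathbf W_{\rm ctx}$, which is at most $Kd$.

## 3 Recovering the Weighted Majority Algorithm under LayerNorm

### 3.1 Problem Formulation

**Problem setting.** In round $t$, the learner sees the advice $\mathbf p_t\in\{0,1\}^n$ of $n\ge2$ experts, makes a prediction, and then observes $y_t\in\{0,1\}$. Expert $i$ has gain $g_{i,t}=\mathbb 1\{p_{i,t}=y_t\}$ and loss $\ell_{i,t}=1-g_{i,t}$.

**The Weighted Majority Algorithm.** For a learning rate $\eta>0$, set
$$\lambda_{i,t}=\eta\sum_{s<t}g_{i,s},\qquad \pi_{i,t}=\frac{e^{\lambda_{i,t}}}{\sum_je^{\lambda_{j,t}}},\qquad \hat p_t=\sum_i\pi_{i,t}\,p_{i,t}.$$

**Input structure.** We keep the vocabulary $\{e_1,\dots,e_n,q_0,q_1,\ell_0,\ell_1,p?,w?\}$ and the round format of Anand et al.:
$$\langle z_t\rangle\ \langle e_1\rangle\langle p_{1,t}\rangle\cdots\langle e_n\rangle\langle p_{n,t}\rangle\ \langle p?\rangle\ \langle y_t\rangle\ \langle e_1\rangle\langle\ell_{1,t}\rangle\cdots\langle e_n\rangle\langle\ell_{n,t}\rangle\ \langle w?\rangle .$$
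Here $\langle z_t\rangle$ is the single latent slot. Advice and labels use the tokens $q_0,q_1$, and losses use $\ell_0,\ell_1$. A transformer *implements WMA exactly* if a fixed linear functional of its output at $\langle p?\rangle$ equals $\hat p_t$ for every $t\ge1$ and every history.

### 3.2 Transformer Construction for the Weighted Majority Algorithm

We represent the state by the unit vector of *amplitudes* $\mathbf a_t=(\sqrt{\pi_{i,t}})_{i\in[n]}$. In these coordinates WMA reads
$$\hat p_t=\|\mathbf p_t\circ\mathbf a_t\|^2,\qquad \mathbf a_{t+1}=\frac{(\mathbf 1-\mathbf g_t)\circ\mathbf a_t+e^{\eta/2}\,\mathbf g_t\circ\mathbf a_t}{\sqrt{Z_t}},\tag{1}$$
where $Z_t=1+(e^\eta-1)\|\mathbf g_t\circ\mathbf a_t\|^2$. Apart from masking by bits, the only nonlinear operations in (1) involve Euclidean norms. We arrange for LayerNorm to perform them.

**Theorem 3.1 (Weighted Majority with LayerNorm).** *For every $n\ge2$, $\eta>0$ and $\varepsilon\ge0$, there is a two-layer softmax transformer with LayerNorm constant $\varepsilon$ that implements WMA exactly. It has width $5n+11$, nine heads in total, at most $4n$ neurons per MLP, and latent dimension $n$. On every history, each attention score is $0$ or $\ln2$, and the latent token has norm at most $\sqrt2$.*

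**Proof sketch.** Two heads with opposite values cancel wherever their scores agree. This lets us move vectors between positions with no leakage (Lemmas B.1 and B.2). The main task is then to control the norm of every residual that matters. Appendix C.1 has the full proof.

**Layer 1 attention: Collecting the bits.** The last advice token collects $\mathbf a_t$ and $\mathbf p_t$, and the last loss token collects $\mathbf a_t$ and $\mathbf g_t$. The softmax denominator depends on how many bits are set. We use this dependence to map the bit vector onto a sphere by inverse stereographic projection, so the next LayerNorm divides by a known constant.

**Layer 1 MLP: Setting the norms.** The MLP masks the amplitudes by the bits. It scales the pieces so that the squared normalizers at the two tokens are proportional to $1+\hat p_t$ and to $Z_t$, with $\varepsilon$ taken into account.

**Layer 2 attention: The update.** After normalization, the last loss token holds a constant multiple of $\mathbf a_{t+1}$. We copy it to $\langle w?\rangle$, and the latent write adds $\mathbf a_{t+1}-\mathbf a_t$.

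**Layer 2 attention and MLP: The prediction.** Normalizing the last advice token produces $r=(1+\hat p_t)^{-1/2}$. Attention builds a residual at $\langle p?\rangle$ whose normalizer is proportional to $r$, so the MLP can read $1/r$. The MLP forms $1/r-r$ while leaving that normalizer unchanged. The final LayerNorm then yields a constant multiple of $(1/r-r)/r=\hat p_t$.

**Discussion 3.2 (Regret).** The network inherits every guarantee of WMA. For example, if it predicts $1$ with probability $\hat p_t$, its expected regret on any sequence of any length $T$ is at most $\ln n/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The earlier representation cannot be kept, even with more layers or heads. We prove the following in Appendix C.2.

**Proposition 3.3 (Log-weights fail under LayerNorm).** *Let $n\ge3$ and $\varepsilon>0$. Suppose the latent token of a softmax transformer with LayerNorm always equals $\sum_i\lambda_{i,t}\mathbf u_i$, where the $\mathbf u_i$ are linearly independent. Then its prediction $F_t$ satisfies $\sup|F_t-\hat p_t|\ge\frac14\tanh(\eta/2)$, the supremum being over rounds and histories.*

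## 4 Recovering the Weighted Majority Algorithm in Minimal Dimension

We now determine how much space WMA needs. Without LayerNorm, the width can be reduced to $n+O(1)$.

**Theorem 4.1 (Upper bound).** *For every $n\ge2$ and $\eta>0$, WMA is implemented exactly by a two-layer softmax transformer without LayerNorm that has two heads per layer, no MLP, width at most $n+9$, and latent dimension $n-1$.*

**Proof sketch.** A single block of coordinates holds the differences $\lambda_{i,t}-\lambda_{n,t}$, the keys of the experts, and the increments. Sharing the block would normally create an attention score that is quadratic in the state. An antisymmetric query–key form makes that score vanish. Since softmax cannot ignore any position, we assign each position to an expert so that all experts have the same total multiplicity, which then cancels. See Appendix C.3.

A matching lower bound cannot come from counting bits. If $\theta_1,\dots,\theta_n$ are linearly independent over $\mathbb Q$, then the single number $\sum_i\lambda_{i,t}\theta_i$ determines the state and is updated additively. The next theorem shows that no transformer can decode any such compression.

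**Theorem 4.2 (Lower bound).** *Consider a transformer with any number of layers, heads, neurons and latent slots, with softmax or hard attention, and with or without LayerNorm. Suppose there is a function $\xi(t)=o(t)$ such that its prediction $F_t$ satisfies*
$$e^{-\xi(t)}\,\hat p_t\le F_t\le e^{\xi(t)}\,\hat p_t$$
*on every history in which exactly one expert advises $1$ in round $t$. Then its latent dimension is at least $n-1$. In particular, a transformer with one slot has width at least $n-1$.*

**Proof sketch.** Presenting the $n$ unit advice vectors recovers the log-weight differences from the latent state, up to $o(t)$. After division by $t$, these vectors accumulate at every point of an $(n-1)$-dimensional cube. A forward pass is definable in an o-minimal structure, and this rules out such space-filling behavior from fewer than $n-1$ dimensions. See Appendix C.4.

**Discussion 4.3 (Sharpness).** Theorem 4.1 attains the bound on the latent dimension, and Theorem 3.1 exceeds it by one. The condition $\xi(t)=o(t)$ cannot be weakened to $O(t)$, because the constant prediction $1/n$ achieves $\xi(t)=\eta t$.

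## 5 Recovering Online Tabular $Q$-learning with an Exact Maximum

**Problem setting.** Fix finite sets $\mathcal S$ and $\mathcal A$, a step size $\alpha\in(0,1]$, a discount $\gamma\in(0,1)$, and a reward bound $R_{\max}$. Starting from $Q_1=0$, $Q$-learning (Watkins and Dayan, 1992) responds to a transition $(s_t,a_t,r_t,s_{t+1})$ by changing one entry:
$$Q_{t+1}(s_t,a_t)=(1-\alpha)\,Q_t(s_t,a_t)+\alpha\bigl(r_t+\gamma\max_aQ_t(s_{t+1},a)\bigr).\tag{2}$$

**Input structure.** Anand et al. use one slot per action. We use one slot per state, with the input
$$\langle\mathsf{BOS}\rangle\ \mathbf c_1\cdots\mathbf c_{|\mathcal S|}\ \langle a_t\rangle\langle r_t\rangle\langle s_{t+1}\rangle\langle s_t\rangle .$$
As in their construction, the reward token carries $r_t$ in one coordinate. The step writes to slot $s_t$.

**Theorem 5.1 (Tabular $Q$-learning).** *There is a two-layer softmax transformer without LayerNorm, with $O(1)$ heads and width $2|\mathcal S|+6|\mathcal A|+5$, with the following property. For every sequence of transitions with $|r_t|\le R_{\max}$ and every $t$, each slot $s$ contains the row $Q_t(s,\cdot)$ exactly. Moreover, $Q_t(s_{t+1},\cdot)$ is a linear read-out at $\langle s_{t+1}\rangle$, so greedy decoding there returns a greedy action.*

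**Proof sketch.** Each slot also stores its row in sorted order, so the maximum is one of its coordinates. A step changes a single entry of the row. The first MLP deletes the old value from the sorted list, and the second inserts the new one. See Appendix D.

## 6 Conclusion

A two-layer transformer with softmax attention and LayerNorm can run weighted majority exactly for an unlimited number of rounds. Normalization, which rules out storing log-weights, carries out the algorithm's nonlinear steps once the state is placed on a sphere. The latent state needs $n-1$ dimensions even at infinite precision, and this number is attained.

---

## Limitations and Future Work

Like the theorems they strengthen, our constructions assume real arithmetic. We do not analyze rounding or training, and we report no experiments. With LayerNorm, the optimal width is determined only up to a constant factor. Theorem 4.2 concerns exact or multiplicatively accurate simulation, and makes no claim about networks that only achieve small additive error or low regret. Theorem 5.1 omits LayerNorm and uses a different input layout from that of Anand et al.

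**Outline of the Appendix**

- Appendix A: related work.
- Appendix B: exact routing with softmax heads.
- Appendix C: proofs for Sections 3 and 4.
- Appendix D: proof of Theorem 5.1.

## A Related Works

**Online learning in transformers.** The model, the WMA input format and both target algorithms are taken from Anand et al. (2026). Theorem 4.1 keeps their idea of using log-weights as an attention query, and our ReLU masks are variants of their gate. Mohri et al. (2026) approximate Hedge inside a transformer that reads the history, with attention scores scaled according to the horizon. Park and Ozdaglar (2026) study a linear attention layer trained with a regret loss. Mo et al. (2026) implement a Boltzmann-smoothed $Q$-learning update exactly and recover the hard maximum as the temperature vanishes.

**Softmax and normalization.** Yang et al. (2024) study the simulation of hard attention by soft attention. Subtracting one softmax head from another to cancel an unwanted term appears in von Oswald et al. (2023) and Ye et al. (2025), and Lemma B.1 is an elementary instance of that idea. LayerNorm has been used for division (Akyürek et al., 2023), hashing (Merrill and Sabharwal, 2024) and power iteration (Wu et al., 2026). The last of these is closest to our update step. The square-root map from the simplex to the sphere is classical for replicator dynamics (Akin, 1979), and a similar substitution is used for exponentiated gradient by Amid and Warmuth (2020). Updating a sorted list by local comparisons recalls systolic priority queues (Leiserson, 1979).

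**Lower bounds on real-valued memory.** Zhao et al. (2026) bound the number of real registers needed for exact TD evaluation, and also give an exact two-head softmax executor for it. Their lower bound assumes an encoder that is continuous on an open set of inputs. That hypothesis has no analogue for binary histories, which form a countable set. O-minimality has been applied to the sample complexity of neural networks by Macintyre and Sontag (1993), and of transformers by Kratsios et al. (2026). We use the same definability observation to bound the dimension of a recurrent state.

## B Notation and Building Blocks

We split the residual stream into named blocks and scalar coordinates. For example, $A(\mathbf h)$ is block $A$ of $\mathbf h$. Coordinates that are not mentioned are zero. A *flag* $f_w$ is a coordinate that equals $1$ in the embedding of position $w$, equals $0$ in all other embeddings, and is never written to.

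For bilinear forms $B,B'$ and a linear map $V$, the *pair* $(B,B',V)$ consists of two heads. The first has scores $(\ln2)B$ and value map $V$. The second has scores $(\ln2)B'$ and value map $-V$.

**Lemma B.1 (Paired heads).** *Suppose that $B$ and $B'$ take values in $\{0,1\}$ on the inputs $(\mathbf x_i,\mathbf x_j)$ with $j\le i$. Let $J_i$ and $J_i'$ be the sets of $j\le i$ on which they equal $1$, and put $\boldsymbol\Sigma_i=\sum_{j\le i}V\mathbf x_j$. At position $i$ the pair adds*
$$\frac{\boldsymbol\Sigma_i+\sum_{j\in J_i}V\mathbf x_j}{i+|J_i|}-\frac{\boldsymbol\Sigma_i+\sum_{j\in J'_i}V\mathbf x_j}{i+|J'_i|}.\tag{3}$$
*If $|J_i|=|J_i'|=k$, this equals $\bigl(\sum_{j\in J_i}V\mathbf x_j-\sum_{j\in J_i'}V\mathbf x_j\bigr)/(i+k)$. In particular, it is zero when both sets are empty.*

*Proof.* In the first head, the exponentiated score is $2$ on $J_i$ and $1$ on the rest of $[i]$. The same holds for the second head and $J_i'$. ∎

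**Lemma B.2 (Exact copy).** *Fix positions $k\le w$ with $w\ge2$. Suppose that linear functionals $\varphi_1,\varphi_w$ satisfy $\varphi_1(\mathbf x_j)=\mathbb 1\{j=1\}$ and $\varphi_w(\mathbf x_j)=\mathbb 1\{j=w\}$, and that $V\mathbf x_j=\mathbf 0$ for all $j\ne k$. Then some pair with $B'=0$ adds $V\mathbf x_k$ at position $w$ and zero at every other position.*

*Proof.* Take $B(\mathbf x,\mathbf x')=\varphi_w(\mathbf x)\varphi_1(\mathbf x')$. Then $J_w=\{1\}$ and all other sets are empty. By (3), the pair $(B,0,V)$ adds $cV\mathbf x_k$ at $w$, where
$$c=\frac{1+\mathbb 1\{k=1\}}{w+1}-\frac1w\ne0 .$$
The pair $(B,0,V/c)$ therefore has the required effect. ∎

Heads in the same layer whose score form is zero can be merged by summing their value maps. Thus $k$ pairs with $B'=0$ need only $k+1$ heads.

## C Theoretical Results for the Weighted Majority Algorithm

Throughout, $u=2n+1$ and $v=4n+3$. The round layout is as follows.

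| Position | $1$ | $2i$ | $2i+1$ | $u+1$ | $u+2$ | $2n+2i+2$ | $2n+2i+3$ | $v+1$ |
|---|---|---|---|---|---|---|---|---|
| Token | $z_t$ | $e_i$ | $p_{i,t}$ | $p?$ | $y_t$ | $e_i$ | $\ell_{i,t}$ | $w?$ |

So $u$ is the last advice position and $v$ is the last loss position.

### C.1 Proof of Theorem 3.1

#### Setup

Let $d=5n+11$. All embeddings and all sublayer outputs will lie in $\mathbf 1^\perp$, which we identify isometrically with $\mathbb R^{5n+10}$. On this subspace,
$$\mathsf{LN}(\mathbf h)=\sqrt d\,\frac{\mathbf h}{\rho(\mathbf h)},\qquad \rho(\mathbf h)^2=\|\mathbf h\|^2+d\varepsilon .$$
We absorb the factor $\sqrt d$ into the weights. Every sublayer, the read-out and the latent write then see $\mathbf h_j/\rho_j$, where $\rho_j=\rho(\mathbf h_j)$ is evaluated at that stage. Put $R=4+d\varepsilon$.

We use five blocks $A,P,S,U,Y\in\mathbb R^n$ and ten scalars. The scalars are the flags $f_1,f_u,f_{u+1},f_v,f_{v+1}$, three token coordinates $\chi_u,\chi_v,\chi_0$, a padding coordinate $\omega$, and an output coordinate $o$.

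**Token embeddings.** The token $e_i$ has $P=-\mathbf e_i$. The token $q_1$ has $\chi_u=1$, the token $\ell_0$ has $\chi_v=1$, and each remaining token has $\chi_0=1$.

**Position embeddings.** The advice position and the loss position of expert $i$ have $P=\mathbf e_i$. The five flagged positions carry their flags. At each position we choose $\omega>0$ so that $P$, the flags and $\omega$ have total squared norm $3$ in the position embedding. In particular, $\omega=1$ at $u$ and at $v$. Position $1$ additionally has $A=\mathbf a_1=\mathbf 1/\sqrt n$.

**Invariant.** At the start of round $t$, the latent slot has $A=\mathbf a_t-\mathbf a_1$ and is zero elsewhere.

This holds for $t=1$. Assume it for round $t$, and drop the index $t$ from $\mathbf a,\mathbf p,\mathbf g,\hat p$ and $Z$. Position $1$ then has $A=\mathbf a$. Every input residual has squared norm $4$, so $\rho_j^2=R$ for all $j$. Each expert token cancels the $P$ block of the position after it, so
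$$\sum_{j\le u}P(\mathbf h_j)=\sum_{j\le v}P(\mathbf h_j)=\mathbf 0.\tag{4}$$

#### Layer 1

**Attention.** All normalizers equal $\sqrt R$, so we may specify the heads as functions of the residuals $\mathbf h_j$. Only position $1$ has $A\neq\mathbf 0$. Three applications of Lemma B.2 copy $\mathbf a$ into block $A$ at positions $u$, $v$ and $v+1$.

For each $w\in\{u,v\}$ we use one more pair, with $B(\mathbf h,\mathbf h')=f_w(\mathbf h)\chi_w(\mathbf h')$ and $B'=0$. Its value map writes $2\sqrt w\,P(\mathbf h)$ to $S$ and $2w f_1(\mathbf h)$ to $\omega$. It adds zero at every position other than $w$.

Let $\mathbf b=\mathbf p$ if $w=u$, and $\mathbf b=\mathbf g$ if $w=v$. The set $J_u$ consists of the advice positions with $p_i=1$, because the label comes after $u$. The set $J_v$ consists of the loss positions with $g_i=1$. In both cases $k:=|J_w|=\|\mathbf b\|^2$ and $1\notin J_w$. By (3) and (4), position $w$ now has
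$$S=\frac{2\sqrt w}{w+k}\,\mathbf b,\qquad \omega=1+\frac{2w}{w+k}-2=\frac{w-k}{w+k}.$$
Since $4wk+(w-k)^2=(w+k)^2$, we have $\|S\|^2+\omega^2=1$, as we did before the attention. Counting the copied unit vector $\mathbf a$ gives
$$\rho_u^2=\rho_v^2=\rho_{v+1}^2=R+1 .$$
All other residuals are unchanged. Also, $k\le w$, so $S_i\ge1/\sqrt w\ge1/v$ whenever $b_i=1$.

**MLP.** For $w\in\{u,v\}$, let $\bar f_w$ be the sum of the four flags other than $f_w$. We use the $4n$ bias-free neurons
$$(A_i-\bar f_w)_+,\qquad (A_i-\bar f_w-vS_i)_+\qquad\quad (i\in[n],\ w\in\{u,v\}).$$
At a position $j\ne w$, either $A=\mathbf 0$, or $A_i\le1=\bar f_w$. Since $S\ge0$, both neurons vanish there, and division by $\rho_j$ does not change this. At position $w$, they output $a_i/\sqrt{R+1}$ and $(1-b_i)a_i/\sqrt{R+1}$.

Hence the MLP can add any fixed linear combination of $\mathbf b\circ\mathbf a$ and $(\mathbf 1-\mathbf b)\circ\mathbf a$ to any block at $w$, without affecting other positions. We choose its output weights so that afterwards
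$$\begin{aligned}
\text{at }u:&\quad A=\sqrt{R+2}\;\mathbf p\circ\mathbf a, && U=(\mathbf 1-\mathbf p)\circ\mathbf a,\\
\text{at }v:&\quad A=\sqrt{R(e^\eta-1)}\;\mathbf g\circ\mathbf a, && Y=(\mathbf 1-\mathbf g)\circ\mathbf a+e^{\eta/2}\mathbf g\circ\mathbf a=\sqrt Z\,\mathbf a_{t+1}.
\end{aligned}$$
At both positions, the other coordinates and the term $d\varepsilon$ together contribute $R$ to $\rho^2$. By (1),
$$\begin{aligned}
\rho_u^2&=R+(R+2)\hat p+(1-\hat p)=(R+1)(1+\hat p),\\
\rho_v^2&=R+R(Z-1)+Z=(R+1)Z.
\end{aligned}\tag{5}$$

#### Layer 2

**Attention.** Let $r=(1+\hat p)^{-1/2}$. By (5), the normalized residuals satisfy
$$(U,f_u)=\frac{r}{\sqrt{R+1}}\bigl((\mathbf 1-\mathbf p)\circ\mathbf a,\ 1\bigr)\ \text{ at }u,\qquad Y=\frac{\mathbf a_{t+1}}{\sqrt{R+1}}\ \text{ at }v.$$
The coordinates $(U,f_u)$ vanish away from $u$, and $Y$ vanishes away from $v$. Positions $1$, $u+1$ and $v+1$ have the constant normalizers $\sqrt R$, $\sqrt R$ and $\sqrt{R+1}$. Fixed multiples of their flags therefore serve as the functionals in Lemma B.2. Two applications of that lemma set
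$$U=\sqrt R\,r\,(\mathbf 1-\mathbf p)\circ\mathbf a\ \text{ and }\ o=-r\ \text{ at }u+1,\qquad Y=\mathbf a_{t+1}\ \text{ at }v+1 .$$
Consequently $\rho_{v+1}^2=R+2$. Using $1=r^2(1+\hat p)$, we also get
$$\rho_{u+1}^2=R+Rr^2(1-\hat p)+r^2=(2R+1)\,r^2.\tag{6}$$

**MLP.** We use the $n+1$ neurons $(f_{u+1})_+$ and $(U_i)_+$. They vanish at $v+1$. By (6), their outputs at $u+1$ are
$$\frac1{\sqrt{2R+1}}\cdot\frac1r\qquad\text{and}\qquad\sqrt{\frac R{2R+1}}\;(1-p_i)a_i .$$
We choose the output weights so that, at $u+1$, the MLP adds $1/r$ to $o$ and adds $(\mathbf 1-\mathbf p)\circ\mathbf a$ to $Y$. Block $Y$ was zero at that position, so $\rho_{u+1}^2$ changes by
$$(1/r-r)^2-r^2+(1-\hat p)=r^{-2}-1-\hat p=0 .$$
Thus (6) still holds after the MLP.

#### Read-out and latent write

The $o$ coordinate of the final normalized output at $\langle p?\rangle$ is
$$\frac{1/r-r}{\sqrt{2R+1}\;r}=\frac{\hat p}{\sqrt{2R+1}} .$$
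Multiplying by the constant $\sqrt{2R+1}$ gives $\hat p_t$.

The final normalized output at $\langle w?\rangle$ has $A=\mathbf a_t/\sqrt{R+2}$ and $Y=\mathbf a_{t+1}/\sqrt{R+2}$. Let $\mathbf W_{\rm ctx}$ write $\sqrt{R+2}\,(Y-A)$ to block $A$. This map has rank $n$. It adds $\mathbf a_{t+1}-\mathbf a_t$ to the slot, which proves the invariant for round $t+1$.

The two layers use five and two pairs, all with $B'=0$, and so need six and three heads. All scores are $0$ or $\ln 2$. Finally, $\|\mathbf a_t-\mathbf a_1\|\le\sqrt2$ because both are nonnegative unit vectors. ∎

### C.2 Proof of Proposition 3.3

The kernel of $\Pi$ is a line, so it cannot contain both $\mathbf u_1+\mathbf u_2$ and $\mathbf u_1+\mathbf u_3$. After relabeling, $\mathbf w=\mathbf u_1+\mathbf u_2$ satisfies $\Pi\mathbf w\ne\mathbf 0$.

Consider a history of $k$ rounds in which exactly experts $1$ and $2$ are correct. Consider also its extension by one round in which only expert $1$ is correct. The two latent tokens are $k\eta\mathbf w$ and $k\eta\mathbf w+\eta\mathbf u_1$. In both cases, present the advice $\mathbf e_1$ next, and let $k\to\infty$.

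LayerNorm has bounded range, so every sublayer adds a vector that is bounded independently of $k$. The residual at position $1$ is therefore $k\eta\mathbf w+O(1)$ at every stage. Its normalization tends to $\sqrt d\,\Pi\mathbf w/\|\Pi\mathbf w\|$ for both histories. The other positions depend on position $1$ only through these normalized vectors, and all operations are continuous because $\varepsilon>0$. By induction over the sublayers, the two predictions have a common limit.

The WMA values tend to $1/2$ and $e^\eta/(e^\eta+1)$, which differ by $\frac12\tanh(\eta/2)$. One of the two limiting errors is at least half of this. ∎

### C.3 Proof of Theorem 4.1

#### Setup

Let $m$ be the even member of $\{n-1,n\}$, and let $\Omega$ be an invertible antisymmetric $m\times m$ matrix. In $\mathbb R^m$ define
$$\mathbf d_i=\mathbf e_i,\quad \mathbf k_i=\Omega^{-1}\mathbf e_i\quad(i<n),\qquad \mathbf d_n=-\sum_{i<n}\mathbf e_i,\quad \mathbf k_n=\mathbf 0 .$$
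The state is $\mathbf z_t=\sum_i\lambda_{i,t}\mathbf d_i$. It satisfies
$$\mathbf z_t^\top\Omega\,\mathbf k_i=\lambda_{i,t}-\lambda_{n,t}\quad(i\in[n]),\qquad \mathbf z_t^\top\Omega\,\mathbf z_t=0.\tag{7}$$
Write $j_i=2n+2i+3$ for the loss position of expert $i$. Set $\mathbf s_0=\mathbf 0$ and $\mathbf s_i=\eta(j_i+i)\mathbf d_i$.

We use one block $X\in\mathbb R^m$ and nine scalars $f_1,f_{u+1},f_{v+1},\chi_p,\chi_g,\mu,\mu',\tau,o$. The token $q_1$ has $\chi_p=1$, the token $\ell_0$ has $\chi_g=1$, and all other tokens embed as zero. Besides the flags, the position embeddings have:

- $X=\mathbf k_i$ at positions $2i$ and $2i+1$;
- $X=\mathbf s_i-\mathbf s_{i-1}$ and $\mu=1$ at position $j_i$;
- $\mu'=1$ at position $j_i-1$;
- $\tau=1$ at positions $1$, $2n$ and $u+1$.

The invariant is that the slot has $X=\mathbf z_t$ and is zero elsewhere. It holds for $t=1$.

#### Layer 1

We use one pair, in which $V$ is the projection onto $X$ and
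$$\begin{aligned}
B(\mathbf h,\mathbf h')&=f_{u+1}(\mathbf h)f_1(\mathbf h')+\chi_g(\mathbf h)\mu(\mathbf h'),\\
B'(\mathbf h,\mathbf h')&=f_{u+1}(\mathbf h)f_{u+1}(\mathbf h')+\chi_g(\mathbf h)\mu'(\mathbf h').
\end{aligned}$$
At position $u+1$ the two sets of Lemma B.1 are $\{1\}$ and $\{u+1\}$, so $X$ becomes $\mathbf z_t/(u+2)$. At a position $j_i$ with $g_{i,t}=1$ they are $\{j_1,\dots,j_i\}$ and $\{j_1-1,\dots,j_i-1\}$. The values on the first set sum to $\mathbf s_i$ and those on the second vanish, so the pair adds $\mathbf s_i/(j_i+i)=\eta\mathbf d_i$. At all other positions both sets are empty.

#### Layer 2

The first head has scores
$$(u+2)\,X(\mathbf h)^\top\Omega\,X(\mathbf h')-(\ln3)f_{u+1}(\mathbf h)\tau(\mathbf h')+(\ln2)f_{v+1}(\mathbf h)\mu(\mathbf h').$$
Its value map writes $(v+1+n)X$ to $X$ and $2\chi_p$ to $o$. The second head has scores $(\ln2)f_{v+1}(\mathbf h)\mu'(\mathbf h')$, and its value map writes $-(v+1+n)X$ to $X$.

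**Prediction.** Put $w_i=e^{\lambda_{i,t}-\lambda_{n,t}}$, so that $w_n=1$. By (7), the exponentiated scores of the first head at query $u+1$ are:

- $w_i$ at positions $2i$ and $2i+1$, for $i<n$;
- $1$ at position $2n+1$;
- $1/3$ at positions $1$, $2n$ and $u+1$.

They sum to $2\sum_{i\le n}w_i$. Hence the $o$ coordinate at $\langle p?\rangle$ is $2\sum_iw_ip_{i,t}\big/\bigl(2\sum_iw_i\bigr)=\hat p_t$.

**Latent write.** The query at $v+1$ has $X=\mathbf 0$ and $f_{u+1}=0$. On block $X$, the two heads therefore act there as a pair with sets $\{j_i\}_{i\in[n]}$ and $\{j_i-1\}_{i\in[n]}$. By Lemma B.1, they set
$$X=\sum_i\bigl(\mathbf s_i-\mathbf s_{i-1}+\eta g_{i,t}\mathbf d_i\bigr)=\mathbf s_n+\mathbf z_{t+1}-\mathbf z_t .$$
Let $\mathbf W_{\rm ctx}$ write the first $n-1$ coordinates of $X-f_{v+1}\mathbf s_n$ to the same coordinates of block $X$. This map has rank $n-1$ and adds $\mathbf z_{t+1}-\mathbf z_t$ to the slot, which completes the induction. ∎

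### C.4 Proof of Theorem 4.2

A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie, 1996). Its definable sets therefore have a dimension with the following properties (van den Dries, 1998, Chapter 4, §1).

1. Dimension is monotone under inclusion. Both $\mathbb R^k$ and a $k$-dimensional cube have dimension $k$.
2. A definable map does not increase dimension.
3. If $E$ is definable and nonempty, then $\overline E\setminus E$ is definable and $\dim(\overline E\setminus E)<\dim E$.

Let $D$ be the latent dimension. The slots always lie in $(\operatorname{im}\mathbf W_{\rm ctx})^K$, which we identify with $\mathbb R^D$. Let $G_i(\mathbf c)$ be the prediction when the slots hold $\mathbf c\in\mathbb R^D$ and the advice is $\mathbf e_i$.

A forward pass is a fixed finite composition of arithmetic operations, comparisons, square roots and exponentials. This remains true for heads that average, or take a softmax, over the maximizers of a score. Thus each $G_i$ is definable. So are the set $\mathcal C=\{\mathbf c:G_i(\mathbf c)>0\text{ for all }i\}$ and the map
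$$\Psi:\mathcal C\to\mathbb R^{n-1},\qquad \Psi_i(\mathbf c)=\frac1\eta\ln\frac{G_i(\mathbf c)}{G_n(\mathbf c)} .$$
By properties 1 and 2, the set
$$E=\{(\sigma,\sigma\Psi(\mathbf c)):\sigma>0,\ \mathbf c\in\mathcal C\}$$
has dimension at most $D+1$.

Fix $\mathbf x\in[0,1]^{n-1}$. For each $t$, choose a history of $t$ rounds in which expert $i<n$ is correct $\lfloor tx_i\rfloor$ times and expert $n$ is never correct. Let $\mathbf c^{(t)}$ be the resulting latent state. It does not depend on the advice in round $t+1$, so we may apply the hypothesis to each of the $n$ unit advice vectors. This gives $\mathbf c^{(t)}\in\mathcal C$ and
$$\bigl|\Psi_i(\mathbf c^{(t)})-\lfloor tx_i\rfloor\bigr|\le\frac{2\xi(t+1)}\eta=o(t).$$
The points $(1/t,\Psi(\mathbf c^{(t)})/t)$ lie in $E$ and converge to $(0,\mathbf x)$, which does not lie in $E$. Therefore $\{0\}\times[0,1]^{n-1}\subseteq\overline E\setminus E$. Properties 1 and 3 give $n-1<D+1$, that is, $D\ge n-1$. ∎

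## D Proofs for the Tabular $Q$-learning Construction

#### Setup

Let $\mathcal S=[N]$, $\mathcal A=[m]$, $L=N+5$ and $C=2R_{\max}/(1-\gamma)$. The tokens $a_t,r_t,s_{t+1},s_t$ occupy positions $L-3,\dots,L$. We use blocks $I,P\in\mathbb R^N$, blocks $E,G,O,D,\Delta^G,\Delta^O\in\mathbb R^m$, and scalars $r,M,f_1,f_{L-1},f_L$. The width is $2N+6m+5$.

A state token $s$ has $I=\mathbf e_s$, an action token $a$ has $E=\mathbf e_a$, and the reward token has $r=r_t$. The token $\mathsf{BOS}$ embeds as zero. The position of slot $s$ has $P=\mathbf e_s$.

**Invariant.** We have $|Q_t(s,a)|\le C/2$ for all $s,a$. Slot $s$ holds $Q_t(s,\cdot)$ in $G$, holds the same numbers in nonincreasing order in $O$, and is zero elsewhere.

This holds for $t=1$. Assume it at step $t$. Let $\mathbf q$ and $\mathbf o$ be blocks $G$ and $O$ of slot $s_t$, and let $x=q_{a_t}$.

#### Layer 1: Lookup and deletion

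We use the pair with
$$B(\mathbf h,\mathbf h')=\langle I(\mathbf h),P(\mathbf h')\rangle,\qquad B'(\mathbf h,\mathbf h')=\langle I(\mathbf h),\mathbf 1\rangle\, f_1(\mathbf h'),$$
and with $V$ equal to $L+1$ times the projection onto $(G,O)$. By Lemma B.1, position $L$ receives $(\mathbf q,\mathbf o)$, and position $L-1$ receives $(L+1)/L$ times the contents of slot $s_{t+1}$. The other positions receive zero. Two applications of Lemma B.2 also copy $E=\mathbf e_{a_t}$ and $r=r_t$ to position $L$. No later sublayer writes to $G$, which proves the claim about the read-out at $\langle s_{t+1}\rangle$.

The MLP writes only to $D$, using $m^2$ neurons. Since $|q_a-o_j|\le C$, at position $L$ it computes
$$D_j=\sum_{a\in[m]}\bigl(q_a-o_j-C(1-E_a)\bigr)_+=(x-o_j)_+ .$$
The following quantities are now affine functions of the residual at $L$:
$$x=o_m+D_m,\qquad o'_j:=o_j+D_j-D_{j+1}\quad(j<m),\qquad o'_m:=-C/2 .$$
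Choose $k$ with $o_k=x$. For $j<k$ we have $D_j=D_{j+1}=0$, so $o_j'=o_j$. For $k\le j<m$ we have $D_j-D_{j+1}=o_{j+1}-o_j$, so $o'_j=o_{j+1}$. Thus $\mathbf o'$ is the sorted row with one copy of $x$ removed, followed by the lower bound $-C/2$.

#### Layer 2: Bellman update and insertion

We use the pair with $B(\mathbf h,\mathbf h')=f_L(\mathbf h)f_{L-1}(\mathbf h')$ and $B'(\mathbf h,\mathbf h')=f_L(\mathbf h)f_1(\mathbf h')$, whose value map writes $L\cdot O_1$ to $M$. Position $1$ has $O=\mathbf 0$. By Lemma B.1, position $L$ receives $M=\max_aQ_t(s_{t+1},a)$.

The new entry in (2) is $y=(1-\alpha)x+\alpha(r+\gamma M)$, which is a linear function of the residual at $L$. It satisfies
$$|y|\le(1-\alpha)\frac C2+\alpha\Bigl(R_{\max}+\frac{\gamma C}2\Bigr)=\frac C2 .$$
Set $H_0=0$, and for $j\in[m]$ define
$$H_j=(y-o_j')_+,\qquad o''_j=o'_j+H_j-H_{j-1}.$$
Let $l$ be the first index with $y\ge o'_l$. It exists because $y\ge-C/2$. Then $o''_j=o'_j$ for $j<l$, $o''_l=y$, and $o''_j=o'_{j-1}$ for $j>l$. Hence $\mathbf o''$ is the row $Q_{t+1}(s_t,\cdot)$ in sorted order.

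The second MLP writes $\Delta^O=\mathbf o''-\mathbf o$ and
$$\Delta^G_a=\bigl(y-x-C(1-E_a)\bigr)_+-\bigl(x-y-C(1-E_a)\bigr)_+=E_a\,(y-x).$$
The last equality uses $|y-x|\le C$. One hidden layer suffices, because every ReLU above has an affine argument and each affine term $z$ equals $z_+-(-z)_+$.

#### Latent write and proof of Theorem 5.1

Let $\mathbf W_{\rm ctx}$ send $(\Delta^G,\Delta^O)$ to $(G,O)$. Slot $s_t$ then holds $Q_{t+1}(s_t,\cdot)$ together with its sorted version. The other slots and rows are unchanged, and $|y|\le C/2$. The invariant therefore holds at step $t+1$, and the theorem follows by induction. ∎
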